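# Two Half-Truths for One Lie: The Worst-Case Cost of Deception in Monotone, Low-Influence Bayes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deceiver who never says anything false can still choose what to leave out. We ask how much must be left out in the model of Estornell, Das, and Vorobeychik, where an attacker hides some of $n$ independent binary observations from an unsuspecting Bayesian principal. We assume that the priors $p_i$ are bounded away from 0 and 1. Our main theorem covers every increasing event on which each observation has small influence. If the event has probability $a$, then for fixed $\kappa$, hiding at most $\kappa\sqrt{\sum_i(1-p_i)/p_i}$ observations makes the principal nearly certain of it with probability at least $\Phi(\Phi^{-1}(a)+\kappa)-o(1)$. Here $\Phi$ is the normal distribution function, and the error vanishes with the largest influence. Weighted majority shows that the bound is optimal. Under the uniform prior it is Harper's isoperimetric bound for lies with the budget doubled, so in the worst case over such events two omissions are worth one lie. For fixed parameters, the masks can be found in randomized polynomial time. Neither monotonicity nor small influence can be dropped. Without them, $O(\sqrt n)$ omissions still suffice, in most states, to keep the principal's belief from falling noticeably below its prior value.

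## Introduction

A report can be accurate in every line and still mislead. A campaign may publish some of its polls, and a vendor may publish some of its test results. Checking the published facts offers no protection, because they are all true. It is therefore natural to ask how much power a deceiver gives up by refusing to lie.

Estornell, Das, and Vorobeychik (2020) introduced a model for this question. A principal observes the first stage of a dynamic Bayes network and predicts the second. An attacker hides some observations, and the principal falls back on the prior for those. They constructed networks in which this distorts beliefs as much as possible, using vanishing priors and a budget linear in $n$. They also proved that the best mask for a given state is NP-hard to approximate. Their results leave open whether omission is powerful in a broad class of networks, what budget it needs, and whether good masks can usually be found.

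For lies, the budget is given by isoperimetry. Under the uniform prior, $\kappa\sqrt n/2$ bit flips reach any event of probability $a$ from a fraction at least $\Phi(\Phi^{-1}(a)+\kappa)-o(1)$ of states, and majority is the hardest event to reach. Omission poses a different problem. A liar needs one nearby point inside the event. An attacker who only hides needs a small subcube through the true state that lies *almost entirely* inside it, because the principal averages over all values of the hidden variables.

We solve this problem for increasing events with small influences, assuming priors bounded away from 0 and 1. The Gaussian bound holds for omissions too, and weighted majority is asymptotically the hardest case. Under the uniform prior, the worst-case budget is asymptotically twice the liar's. For example, take any balanced monotone voting rule with sufficiently small influences and uniformly random votes. In more than 95% of elections, hiding $2\sqrt n$ votes leaves the principal almost sure that the loser won.

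We begin with a weaker guarantee that needs neither monotonicity nor small influences: $O(\sqrt n)$ omissions usually cancel unfavorable evidence. We then prove the main theorem, for stochastic as well as deterministic transitions, and show that it is tight. Finally, we implement the attack in polynomial time for fixed parameters. Our guarantees concern a state drawn from the prior, so they do not conflict with the earlier hardness results.

**Related Work** The bound for lies is due to Harper (1966); see Talagrand (1995) for general product spaces. Sequential versions go back to Lichtenstein, Linial, and Saks (1989). The closest algorithmic work is by Etesami, Mahloujifar, and Mahmoody (2020), who efficiently reach any event of probability $a$, except with probability $\delta$, by *replacing* $O(\sqrt{n\log(1/a\delta)})$ coordinates. Theorem 2 adapts their multiplicative threshold rule and its logarithmic analysis to masks. For masks, that rule only guarantees that a belief is preserved, so our main theorem needs further ideas.

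Weaker attackers have also been studied. Resetting attacks resample each input with probability at most $p$ and guarantee a bias of order $p$ (Mahloujifar, Diochnos, and Mahmoody 2018). Suppressing $\tilde O(\sqrt n)$ messages biases a one-round coin-flipping game, though not necessarily in a chosen direction (Bar-Joseph and Ben-Or 1998; Goldwasser, Kalai, and Park 2015). Deletion attacks have been designed for causal discovery (Koyuncu et al. 2023) and Bayesian inference (Carreau, Naveiro, and Caballero 2025). We know of no earlier isoperimetric theorem for masked beliefs.

Our main proof borrows three ideas. Leaving a random set of coordinates unread, so that hypercontractivity makes martingale steps small, comes from Eldan, Wigderson, and Wu (2023). Following a martingale in the coordinate $\Phi^{-1}$ comes from stochastic proofs of Gaussian isoperimetry, such as Eldan (2015). The existence of small boosting sets at a coarse threshold originates with Friedgut and Bourgain (Friedgut 1999), and we use the version of Hatami (2012).

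## Preliminaries

The first stage of the network is a vector $X=(X_1,\dots,X_n)$ of independent bits with $\mathbb P(X_i=1)=p_i$. Throughout, $\lambda\le p_i\le1-\lambda$ for some $\lambda\in(0,1/2]$.

The attacker wants to raise the principal's expectation of a fixed $[0,1]$-valued function of the second stage. Let $f(x)$ be that expectation given $X=x$. We call $f:\{0,1\}^n\to[0,1]$ the *forecast*. It may be the probability that a given node equals 1. It may also be one minus the normalized expected distance to a target, which gives the targeted problem of Estornell et al. Play proceeds as follows.

1. A state $x$ is drawn from the prior.
2. Knowing $x$, the attacker selects a mask $\eta\subseteq[n]$.
3. The principal conditions on the coordinates outside $\eta$ and draws no inference from the choice of $\eta$.

Let $F:[0,1]^n\to[0,1]$ be the multilinear extension of $f$, so that $F(y)$ is the mean of $f$ on independent bits with means $y_i$. Let $x^\eta$ equal $p_i$ on $\eta$ and $x_i$ elsewhere. The principal's *belief* is $F(x^\eta)$.

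**Definition 1.** A forecast is *increasing* if it is nondecreasing in each coordinate. The *influence* of coordinate $i$ on an increasing forecast is $\partial_iF(p)=\mathbb E[f\mid X_i=1]-\mathbb E[f\mid X_i=0]$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set

$$\sigma^2=\sum_{i=1}^n\frac{1-p_i}{p_i},\qquad \Psi_\kappa(a)=\Phi(\Phi^{-1}(a)+\kappa),$$

with $\Psi_\kappa(0)=0$ and $\Psi_\kappa(1)=1$. Note that $\lambda n\le\sigma^2\le n/\lambda$. For a vector $\pi$ of probabilities, $L\sim\pi$ denotes a random set containing each $i$ independently with probability $\pi_i$.

Put $s_i=\sqrt{p_i(1-p_i)}$ and $\chi_i=(x_i-p_i)/s_i$. The products $\chi_A=\prod_{i\in A}\chi_i$ are orthonormal under the prior, and we write $f=\sum_A\hat f(A)\chi_A$. Norms are taken under the prior. Besides standard probability inequalities, we use two published results.

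*Hypercontractivity* (O'Donnell 2014, Theorem 10.21). If $g$ has degree at most $m$, then $\|g\|_4^4\le(9/\lambda)^m\|g\|_2^4$.

*Hatami's theorem* (Hatami 2012, Corollary 2.10). Let $g$ be an increasing Boolean function of independent bits, each equal to 1 with probability $t\le1/2$. Let $P(t)>0$ be its mean and $I=2t(1-t)P'(t)$ its total influence. For every $\delta>0$, there is a set of at most $\exp(10^{12}\lceil I\rceil^2P(t)^{-2}\delta^{-2})$ bits such that fixing them to 1 makes the mean at least $1-\delta$.

## Half-Truths Can Cancel Evidence

We first show that, for any forecast, a short mask usually undoes whatever harm the evidence did to the attacker's case.

**Theorem 2.** *Let $f$ be any forecast and let $\gamma,\delta\in(0,1)$. There is a one-pass masking rule such that $F(x^\eta)>\mathbb Ef-\gamma$ in every state, and with probability at least $1-\delta$,*

$$|\eta|\le\frac1\lambda\sqrt{\frac n2}\left(\sqrt{\ln(1/\gamma)}+\sqrt{\ln(1/\delta)}\right).$$

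*Proof.* If $\mathbb Ef<\gamma$, use the empty mask. Otherwise put $t=\lambda\sqrt{8\ln(1/\gamma)/n}$. Read the coordinates in order, keeping unread and hidden ones at their prior means. Let the *margin* $G_i$ be the value of $F-\mathbb Ef+\gamma$ after $i$ steps. Then $G_0=\gamma$ and $G_i\le1$.

Revealing $X_i$ would multiply the margin by a factor $R_i$ whose conditional mean is 1. Hide $X_i$ exactly when $R_i<e^{-t}$. The margin stays positive, which proves the first claim. Moreover,

$$G_m\,e^{-t|\eta\cap[m]|}=\gamma\prod_{i\le m}\max(R_i,e^{-t}).\tag{1}$$

Given the past, let $\alpha_i\le1$ be the largest number for which both values of $R_i'=1+\alpha_i(R_i-1)$ are at least $e^{-t}$. Then $R_i'$ has conditional mean 1, and $R_i'\le\max(R_i,e^{-t})$. Its larger value $R_+$ satisfies $\lambda R_++(1-\lambda)e^{-t}\le1$, so

$$R_+e^t\le1+(e^t-1)/\lambda\le e^{t/\lambda}.$$

Thus $\ln R_i'$ lies in an interval of length $t/\lambda$. Since $R_i'$ has mean 1, Hoeffding's lemma shows that the conditional mean of $\ln R_i'$ is at least $-t^2/(8\lambda^2)=-\ln(1/\gamma)/n$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$,

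$$\sum_{i\le m}\ln R_i'\ge-\ln(1/\gamma)-2\sqrt{\ln(1/\gamma)\ln(1/\delta)}\quad\text{for all }m\le n.\tag{2}$$

Together with (1) and $G_n\le1$, this gives $t|\eta|\le2\ln(1/\gamma)+2\sqrt{\ln(1/\gamma)\ln(1/\delta)}$. Dividing by $t$ finishes the proof. ∎

## Two Half-Truths for One Lie

We now move from cancelling evidence to creating a belief of the attacker's choice.

**Theorem 3.** *For every $\lambda\in(0,1/2]$, $\kappa>0$ and $\epsilon>0$, there is $\tau>0$ with the following property, for every $n$ and every prior in $[\lambda,1-\lambda]^n$. Let $f$ be an increasing forecast whose influences are at most $\tau$. Let $\beta\in[0,1]$ and $a=\mathbb P(f(X)\ge\beta)$. Then*

$$\mathbb P\Big(\text{some mask with }|\eta|\le\kappa\sigma\text{ has }F(X^\eta)\ge\beta-\epsilon\Big)\ge\Psi_\kappa(a)-\epsilon.$$

The essential case is a Boolean $f$ with $\beta=1$. There the attack has three parts.

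- It spends almost the whole budget on small hiding probabilities, leaving a small reserve of coordinates unread. With probability about $\Psi_\kappa(a)$, this keeps the belief above a small constant.
- It splits the reserve into blocks and applies Theorem 2 to each. This gives many masks, each of which preserves a small belief.
- It hides a bounded number of further coordinates so that these small beliefs become conditionally independent chances of success. Monotonicity then combines them into near certainty.

### Amplifying a Small Belief

We start with the tool for the third part.

**Lemma 4.** *For all $\lambda,\alpha,\epsilon\in(0,1)$ there are $\pi_*>0$ and $H$ such that the following holds. Let $\mathcal L$ be an increasing family of subsets of a finite set $Z$. Let $\pi\in[0,\pi_*]^Z$ satisfy $\mathbb P_{L\sim\pi}(L\in\mathcal L)\ge\alpha$. Then there is $T\subseteq Z$ with $|T|\le H$ such that $\mathbb P_{L\sim\pi'}(L\in\mathcal L)\ge1-\epsilon$ whenever $\pi_i'\ge\lambda$ on $T$ and $\pi_i'\ge(1+\epsilon)\pi_i$ off $T$.*

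*Proof.* We first claim that there is an integer $h=h(\alpha,\epsilon)\ge1$ with the following property. If $\pi\in[0,1/2]^Z$ gives $\mathcal L$ probability at least $\alpha/2$, then some subset $A$ of the support of $\pi$ has $|A|\le h$ and

$$\mathbb P_{L\sim(1+\epsilon)\pi}(L\cup A\in\mathcal L)\ge1-\epsilon/3.\tag{3}$$

If the support is empty, take $A=\emptyset$. Otherwise choose a small $t_0>0$. Replace each $i$ in the support by $m_i$ bits, where $m_i$ is least with $1-(1-t_0)^{m_i}\ge\pi_i$. Put $i$ in $L$ when at least one of its bits is 1. If the bits have bias $t\in[t_0,(1+\epsilon/2)t_0]$, then by concavity, for $t_0$ small enough,

$$\pi_i\le1-(1-t)^{m_i}\le(1+\epsilon/2)(\pi_i+t_0)\le(1+\epsilon)\pi_i.$$

Let $P(t)\ge\alpha/2$ be the resulting probability of $\mathcal L$. By the mean value theorem, $P'(t)\le2/(\epsilon t_0)$ for some $t$ in this interval. At that $t$ the total influence is at most $6/\epsilon$. Apply Hatami's theorem with $\delta=\epsilon/3$, and let $A$ consist of the elements that own the fixed bits. This proves the claim.

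Choose $K$ with $(1-\lambda^h)^K\le\epsilon/3$. Set $H=Kh$ and $\pi_*=\min(\alpha/2,\epsilon/6)/H$. Setting at most $H$ entries of $\pi$ to zero lowers the probability of $\mathcal L$ by at most $\alpha/2$. We can therefore apply the claim $K$ times, each time zeroing the entries already used. This gives disjoint sets $A_1,\dots,A_K$, which by monotonicity satisfy (3) for the original $\pi$. Let $T$ be their union.

A set $L\sim(1+\epsilon)\pi$ meets $T$ with probability at most $\epsilon/3$. Hence, for each $j$,

$$\mathbb P\big((L\setminus T)\cup A_j\in\mathcal L\big)\ge1-2\epsilon/3.$$

The same bound holds for $L\sim\pi'$. Under $\pi'$, the set $L\cap T$ is independent of $L\setminus T$, and it contains some $A_j$ with probability at least $1-\epsilon/3$. The lemma follows. ∎

### The Attack

Let $f$ be increasing and Boolean, with mean $a$. Fix $\lambda$, $\kappa$ and $\epsilon\le1/4$, and choose constants in this order:

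- $c>0$ with $\Psi_\kappa(c)\le\epsilon$, so that also $c\le\epsilon$;
- an integer $r\ge2$ with $(1-c/8)^{r/2}\le\epsilon$;
- $C_1=(\sqrt2/\lambda)\big(\sqrt{\ln(4/c)}+\sqrt{\ln(r/\epsilon)}\big)$;
- $\rho_0\in(0,1)$ with $rC_1\sqrt{2\rho_0}\le\epsilon\sqrt\lambda$;
- an integer $N$ with $4re^{\kappa^2/2}\le\epsilon c\sqrt N$;
- $\pi_*$ and $H$ from Lemma 4 with $\alpha=c/4$;
- a sufficiently small $\theta>0$.

The influence bound $\tau$ is chosen last. In the analysis of the attack, $o(1)$ tends to zero with $\tau$, uniformly in $n$, $p$ and $f$.

**Algorithm 1** (masking a state $x$)

1. If $f(x)=1$, return the empty mask.
2. *Reserve.* Draw $\ell$ uniformly from $\{0,\dots,N-1\}$. Put each coordinate in $B$ independently with probability $\rho_0r^{-\ell}$. Assign the members of $B$ independently and uniformly to blocks $B_1,\dots,B_r$.
3. *Steer.* Set $y=p$ and $b=\kappa$, with steering on. For each $i\notin B$ in increasing order:
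   - Let $M=F(y)$ and $D_i=s_i\,\partial_iF(y)$. If $M\notin(c,1-c)$ or $D_i>\theta$, switch steering off for good.
   - Let $d_i=D_i/\phi(\Phi^{-1}(M))$ if steering is on, and $d_i=0$ otherwise.
   - Set $u_i=bd_i$ and $q_i=u_i/s_i$. Then replace $b$ by $b\sqrt{1-d_i^2}$.
   - Set $y_i=1$ if $x_i=1$, and $y_i=p_iq_i$ if $x_i=0$.
4. *Hold.* For each $j$, let $y^{(j)}$ equal $x$ on $B\setminus B_j$ and $y$ elsewhere. Freezing the arguments of $F$ outside $B_j$ at $y^{(j)}$ gives a forecast on $B_j$. Apply Theorem 2 to it at the state $x_{B_j}$, with $\gamma=c/4$ and $\delta=\epsilon/r$. Let $\eta_j$ consist of the hidden coordinates with $x_i=0$.
5. *Amplify.* Let $Z=\{i\notin B:x_i=0\}$, and let $v_j(L)=F\big((x+\mathbf 1_L)^{\eta_j}\big)$ for $L\subseteq Z$. For each $j$, find $T_j\subseteq Z$ with $|T_j|\le H$ such that
   $$\mathbb P\big(v_j(L)\ge c/8\big)\ge1-2\epsilon.\tag{4}$$
   Here $L$ has independent inclusion probabilities $p_i$ on $T_j$ and $(1+\epsilon)p_iq_i$ on $Z\setminus T_j$. If there is no such set, let $T_j=\emptyset$.
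6. Put each $i\in Z$ in $\eta_0$ independently with probability $(1+\epsilon)q_i$. Return $\eta=\eta_0\cup\bigcup_{j=1}^r(\eta_j\cup T_j)$.

In step 3, $y_i$ is the mean value the principal assigns to coordinate $i$ when a zero there is hidden with probability $q_i$. We take $\theta$ small enough that $d_i\le1/2$, that $q_i\le\min(1/2,\pi_*)$, and that a step with steering on moves $F(y)$ by at most $c/2$.

Each $u_i$ depends only on $B$ and on earlier coordinates outside $B$. Since $b^2$ falls by $u_i^2$ at each step, in every state

$$\sum_iu_i^2\le\kappa^2.\tag{5}$$

### Analysis of the Attack

If $a\le c$, then $\Psi_\kappa(a)\le\epsilon$ and there is nothing to prove. If $a\ge1-c$, step 1 succeeds with probability at least $1-\epsilon$. We therefore assume $c<a<1-c$ and ignore step 1, which can only help. The Poincaré inequality gives $c(1-c)\le\operatorname{Var}f\le n\tau$, so $n$ and $\sigma$ tend to infinity as $\tau\to0$.

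Given $X$ and the reserve, draw a vector $W$ as follows. On $B$, let $W_i=X_i$. Off $B$, let the $W_i$ be independent bits whose means are the final values $y_i$. The next lemma transfers estimates from the prior to $W$.

**Lemma 5.** *For every fixed reserve and every function $\psi$, we have $\mathbb E|\psi(W)|\le e^{\kappa^2/2}\|\psi\|_2$.*

*Proof.* Set $u_i=0$ on $B$, and generate the pairs $(X_i,W_i)$ in order. Given the earlier pairs, $u_i$ is determined and $W_i$ has mean $p_i+s_iu_i$. Its conditional law thus has density $1+u_i\chi_i$ with respect to the prior.

Define a law $\mathbb Q$ by giving $W_i$ conditional mean $p_i$ instead, while keeping the conditional law of $X_i$ given $W_i$ and the earlier pairs. Under $\mathbb Q$, the vector $W$ follows the prior, and

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_i\big(1+u_i\chi_i(W_i)\big).$$

By successive conditioning, $\prod_i(1+u_i\chi_i(W_i))^2/(1+u_i^2)$ has $\mathbb Q$-mean 1. By (5), the density therefore has second moment at most $e^{\kappa^2}$. The Cauchy–Schwarz inequality completes the proof. ∎

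**Lemma 6.** *With probability at least $\Psi_\kappa(a)-4\epsilon-o(1)$, step 3 ends with $F(y)>c$ and $\sum_{i\in Z}q_i\le(\kappa+\epsilon)\sigma$.*

*Proof.* We first show that steering is rarely switched off by a large $D_i$. Let

$$g_i(x)=s_i\,\partial_iF(x_1,\dots,x_{i-1},p_i,\dots,p_n)=\sum_{A:\,\max A=i}\hat f(A)\chi_{A\setminus\{i\}}(x).$$

Parseval's identity gives $\sum_i\|g_i\|_2^2\le1$. Also $0\le g_i\le1$ and $\mathbb Eg_i\le\tau$, so $\|g_i\|_2^2\le\tau$.

Obtain $g_i^B$ from $g_i$ by deleting the terms in which $A$ meets $B$. For a fixed reserve and $i\notin B$, multilinearity gives $D_i=\mathbb E[g_i^B(W)\mid X]$. Lemma 5 then gives

$$\mathbb E\max_iD_i\le e^{\kappa^2/2}\big\|\max_i|g_i^B|\big\|_2.$$

Split $g_i^B$ into its part $g_i'$ of degree at most $m$ and the remainder $g_i''$. Hypercontractivity gives

$$\big\|\max_i|g_i'|\big\|_2^4\le\sum_i\|g_i'\|_4^4\le(9/\lambda)^m\tau.$$

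A term of degree above $m$ survives the choice of $B$ with probability at most $(1-\rho_0r^{-N})^m$. The average of $\sum_i\|g_i''\|_2^2$ over $B$ is at most the same quantity. Averaging over the reserve, we obtain

$$\mathbb E\max_iD_i\le e^{\kappa^2/2}\Big[\big((9/\lambda)^m\tau\big)^{1/4}+(1-\rho_0r^{-N})^{m/2}\Big].$$

Letting $m$ grow slowly as $\tau\to0$ shows that $\mathbb P(\max_iD_i>\theta)=o(1)$.

Next we follow the potential $U(M,b)=\Phi(\Phi^{-1}(M)+b)$. Writing $z=\Phi^{-1}(M)$, we have

$$U_M=\frac{\phi(z+b)}{\phi(z)},\qquad U_{MM}=-\frac{b\,\phi(z+b)}{\phi(z)^2},\qquad U_b=\phi(z+b).$$

Consider a step with steering on, and condition on the past. Implied constants below depend only on $\lambda,\kappa,c$. The increment of $M$ is

$$\Delta M=\frac{D_i}{s_i}\big(X_i-p_i+(1-X_i)p_iq_i\big).$$

Since $q_i=O(D_i)$, we have $|\Delta M|=O(D_i)$ and

$$\mathbb E\,\Delta M=D_iu_i,\qquad\mathbb E(\Delta M)^2=D_i^2+O(D_i^3),\qquad\Delta b=-\tfrac12bd_i^2+O(D_i^4).$$

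The step stays in $[c/2,1-c/2]\times[0,\kappa]$, where $U$ is smooth. Taylor's theorem gives

$$\mathbb E\,\Delta U=\phi(z+b)\big(bd_i^2-\tfrac12bd_i^2-\tfrac12bd_i^2\big)+O(D_i^3)=O(\theta D_i^2).\tag{6}$$

To sum these errors, note that $M\ge0$ and $\mathbb E\,\Delta M\ge0$. The expected increase of $M^2$ is therefore at least

$$\operatorname{Var}(\Delta M)=D_i^2(1-p_iq_i)^2\ge D_i^2/4.$$

As $M\le1$, the sum of $D_i^2$ over steps with steering on has expectation at most 4.

Let $(M^*,b^*)$ be the value of $(F(y),b)$ when steering is switched off, or at the end if it never is. For small $\theta$, (6) gives $\mathbb EU(M^*,b^*)\ge\Psi_\kappa(a)-\epsilon$. When $M^*\le c$ we have $U(M^*,b^*)\le\epsilon$. Hence

$$\mathbb P(M^*>c)\ge\Psi_\kappa(a)-2\epsilon.$$

Suppose $M^*>c$ and no $D_i$ exceeds $\theta$. Then either steering lasted to the end, so that $F(y)>c$, or $M^*\ge1-c$. After steering is switched off, $F(y)$ is a martingale. Starting from $M^*\ge1-c$, it ends at or below $c$ with probability at most $c/(1-c)\le2\epsilon$. This proves the claim about $F(y)$.

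Finally, $\sum_{i\in Z}q_i=\sum_{i\notin B}q_i(1-X_i)$. By (5) and Cauchy–Schwarz, the conditional means of these terms sum to

$$\sum_{i\notin B}u_i\sqrt{(1-p_i)/p_i}\le\kappa\sigma.$$

The remaining martingale has variance $\mathbb E\sum_iu_i^2\le\kappa^2$, so it exceeds $\epsilon\sigma$ with probability $o(1)$. ∎

**Lemma 7.** *Outside an event of probability $2\epsilon+o(1)$, if $F(y)>c$ then $\sum_{j=1}^r|\eta_j|\le\epsilon\sigma$ and*

$$\mathbb E_{L\sim\pi}\,v_j(L)\ge c/2\quad\text{for every }j,$$

*where $\pi_i=p_iq_i$ for $i\in Z$.*

*Proof.* Let $\psi_j(w)=F(w^{B_j})-F(w^B)$. Averaging over the reserve gives a telescoping sum:

$$\mathbb E\|\psi_j\|_2^2=\frac1N\sum_{\ell=0}^{N-1}\sum_A\hat f(A)^2\Big[(1-\rho_0r^{-\ell-1})^{|A|}-(1-\rho_0r^{-\ell})^{|A|}\Big]\le\frac1N.$$

For a fixed reserve, $F(y^{(j)})-F(y)=\mathbb E[\psi_j(W)\mid X]$. By Lemma 5, this difference has expected absolute value at most $e^{\kappa^2/2}/\sqrt N$. By the choice of $N$, with probability at least $1-\epsilon$ we have $F(y^{(j)})\ge F(y)-c/4$ for all $j$.

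Given the reserve, the vector $y^{(j)}$ is independent of $X_{B_j}$. So Theorem 2 applies conditionally, to a forecast with mean $F(y^{(j)})$. When this mean is at least $3c/4$, the resulting belief is at least $c/2$. Unhiding coordinates with $x_i=1$ cannot lower it. By multilinearity, this belief equals $\mathbb E_{L\sim\pi}v_j(L)$.

With probability at least $1-\epsilon$, every $j$ has $|\eta_j|\le C_1\sqrt{|B_j|}$, with a factor of two to spare. Also $|B|\le2\rho_0n$ with probability $1-o(1)$. The total size is then at most $rC_1\sqrt{2\rho_0n}\le\epsilon\sigma$. ∎

*Proof of Theorem 3.* First let $f$ be Boolean, with $\beta=1$. Fix a state and reserve for which the conclusions of Lemmas 6 and 7 hold.

For each $j$, the increasing family $\{L:v_j(L)\ge c/4\}$ has probability at least $c/4$ under $\pi$. Lemma 4 supplies a set $T_j$ for which, under the law in step 5,

$$\mathbb P\big(v_j(L)\ge c/4\big)\ge1-\epsilon.\tag{7}$$

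So step 5 finds sets satisfying the weaker condition (4).

All hidden coordinates are zeros of $x$. The belief $F(x^\eta)$ is the probability that $f=1$ after each hidden coordinate $i$ is independently raised to 1 with probability $p_i$. Let $L$ be the set raised in $Z$, and let $L_j$ be the set raised in $\eta_j$. Including the randomness of $\eta_0$, the sets $L,L_1,\dots,L_r$ are independent. The law of $L$ dominates each of the laws in step 5. By (4) and Markov's inequality, with probability at least $1-4\epsilon$, at least $r/2$ indices satisfy $v_j(L)\ge c/8$.

Condition on such an $L$. The events $f(x+\mathbf 1_L+\mathbf 1_{L_j})=1$ are independent, with probabilities $v_j(L)$. If any one occurs, monotonicity gives $f=1$ when all of $L,L_1,\dots,L_r$ are raised. Therefore

$$\mathbb E_{\eta_0}F(x^\eta)\ge1-4\epsilon-(1-c/8)^{r/2}\ge1-5\epsilon.$$

Thus $F(x^\eta)\ge1-\sqrt\epsilon$ except with probability $5\sqrt\epsilon$.

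The size of $\eta_0$ has mean at most $(1+\epsilon)(\kappa+\epsilon)\sigma$, and variance at most its mean. Also $\sum_j|T_j|\le rH\le\epsilon\sigma$ for small $\tau$. Altogether, for small $\tau$, with probability at least $\Psi_\kappa(a)-13\sqrt\epsilon$,

$$F(X^\eta)\ge1-\sqrt\epsilon\quad\text{and}\quad|\eta|\le\big((1+\epsilon)(\kappa+\epsilon)+3\epsilon\big)\sigma.\tag{8}$$

Now let $f$ and $\beta$ be general. Put $J=\lceil\tau^{-1/2}\rceil$ and $\beta_l=\beta-l\epsilon/J$, and draw $l$ uniformly from $\{0,\dots,J-1\}$. With probability at least $1-J^{-1/2}$, the slab $\{\beta_{l+1}\le f<\beta_l\}$ has prior probability at most $J^{-1/2}$. Fix such an $l$, and let $g=\mathbf 1\{f\ge\beta_l\}$. Then $g$ is increasing and $\mathbb Eg\ge a$.

If raising coordinate $i$ changes $g$, then either the lower point lies in the slab or $f$ rises by at least $\epsilon/J$. Each influence of $g$ is therefore at most

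$$\frac1{\lambda\sqrt J}+\frac{\tau J}{\epsilon}=o(1).$$

Apply Algorithm 1 to $g$. Since $f\ge\beta-\epsilon-(1-g)$ pointwise, a mask satisfying (8) for $g$ gives $F(X^\eta)\ge\beta-\epsilon-\sqrt\epsilon$.

To obtain the stated parameters, run this argument with $\kappa$ replaced by $\kappa-\min(\kappa,\epsilon)/2$, and with a sufficiently small number in place of $\epsilon$. The first replacement changes $\Psi_\kappa(a)$ by at most $\epsilon/2$. ∎

### Tightness

The bound is attained asymptotically for every admissible prior, even if the attacker would settle for a small belief.

**Proposition 8.** *Fix $\lambda$, $\kappa>0$ and $a,\epsilon\in(0,1)$. For any prior in $[\lambda,1-\lambda]^n$, let*

$$\Lambda(x)=\sum_i\frac{x_i-p_i}{p_i},\qquad f=\mathbf 1\{\Lambda\ge-\Phi^{-1}(a)\sigma\}.$$

*As $n\to\infty$, this increasing forecast has mean $a+o(1)$ and influences $O(n^{-1/2})$. The probability that some mask of size at most $\kappa\sigma$ gives belief at least $\epsilon$ is at most $\Psi_\kappa(a)+o(1)$.*

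*Proof.* The summands of $\Lambda$ are bounded, have mean zero, and have total variance $\sigma^2$. The Berry–Esseen theorem gives the claims about the mean and the influences.

Each summand is at least $-1$. Under a mask $\eta$, the principal's distribution for $\Lambda$ thus has mean at most $\Lambda(x)+|\eta|$. Its variance is at most $|\eta|/\lambda$. By Chebyshev's inequality, a belief of at least $\epsilon$ requires

$$\Lambda(x)+\kappa\sigma+\sqrt{\kappa\sigma/(\lambda\epsilon)}\ge-\Phi^{-1}(a)\sigma.$$

This event has probability $\Psi_\kappa(a)+o(1)$. ∎

Under the uniform prior, $\sigma=\sqrt n$. Harper's theorem and the central limit theorem show that $\kappa\sqrt n/2$ lies have worst-case success probability $\Psi_\kappa(a)+o(1)$, attained by the same threshold events. This is the sense in which two half-truths equal one lie. The statement compares worst cases over increasing low-influence events, and we do not claim this exchange rate for each event separately.

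The theorem also gives an untargeted attack.

**Corollary 9.** *Fix $\kappa,\epsilon>0$. Under the uniform prior, let $f$ be increasing and Boolean, with mean $1/2$ and sufficiently small influences. In at least a $2\Phi(\kappa)-1-2\epsilon$ fraction of states, some mask of size at most $\kappa\sqrt n$ makes the principal assign probability at least $1-\epsilon$ to the wrong value of $f$.*

*Proof.* By Theorem 3, the states with $f=0$ in which the belief can be raised to $1-\epsilon$ have probability at least $\Phi(\kappa)-\epsilon-1/2$. Apply the same argument to $1-f(\mathbf 1-x)$ and add the two bounds. ∎

Both hypotheses of Theorem 3 are needed. For the increasing forecast $f(x)=x_1$, no mask gives a belief above $p_1$ when $x_1=0$.

For monotonicity, take the uniform prior and $2^w$ disjoint groups of $w$ bits. Let $f=1$ when the number of all-ones groups is odd. Flipping a given bit changes $f$ with probability $2^{1-w}$, and $\mathbb Ef\to(1-e^{-2})/2$. With probability tending to $1/e$, no group is all ones. In such a state, under any mask, the principal regards the groups as independently all ones with probabilities $\omega_j\le1/2$. The belief is then $\frac12\big(1-\prod_j(1-2\omega_j)\big)\le\frac12$, whatever the budget.

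## Polynomial-time Algorithm for Monotone, Low-Influence Networks

Algorithm 1 uses exact values of $F$, which may be hard to compute. We now show that sampling suffices. We count evaluations of $f$, random draws, and numerical operations at unit cost.

**Theorem 10.** *Fix $\lambda,\kappa,\epsilon$. There are $\tau>0$ and a randomized polynomial-time algorithm that, given $p$, $\beta$, the state, and an oracle for $f$, returns a mask of size at most $\kappa\sigma$. If $f$ is increasing with influences at most $\tau$, then $F(X^\eta)\ge\beta-\epsilon$ with probability at least $\Psi_\kappa(\mathbb P(f\ge\beta))-\epsilon$. The probability is over the state and the algorithm, and the degree of the polynomial depends on $\lambda,\kappa,\epsilon$.*

*Proof.* Use the random threshold and adjusted parameters from the proof of Theorem 3, and run Algorithm 1. Return the empty mask if the budget is exceeded. As before, only the case $c<a<1-c$ needs analysis, so $n$ is large.

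In steps 3 and 4, estimate each value of $F$ or $\partial_iF$ from its own batch of samples, truncating to $[0,1]$. With polynomially many samples, all errors are at most $n^{-2}$ with probability $1-o(1)$. For the analysis, replace any inaccurate estimate by the exact value, which changes the run with probability $o(1)$. Then condition on the sampling randomness. Each decision now depends on the same coordinates as in the exact algorithm. We check the three affected steps.

*Step 3.* The estimated $d_i$ differs from the exact one by $O(n^{-2})$. We use the same estimate to set $u_i$ and to update $b$, so (5) and Lemma 5 hold unchanged. Equation (6) gains an error of $O(n^{-2})$ per step, which is $o(1)$ in total. The switching thresholds move by at most $n^{-2}$. The proof of Lemma 6 thus applies with the events $M^*>c+n^{-2}$ and $\max_iD_i>\theta/2$, at a further loss of $o(1)$.

*Step 4.* Only forecasts with mean at least $3c/4>\gamma$ matter. The rule of Theorem 2 selects the larger of $R_iG_{i-1}$ and $e^{-t}G_{i-1}$. With estimates, it selects a value within $O(n^{-2})$ of the larger. While $G_{i-1}\ge\gamma^3\delta/2$, this costs a factor $1-O(n^{-2})$ in (1).

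Define $R_i'$ as before, setting it to 1 once the margin is nonpositive. Then (2) still holds with probability at least $1-\delta$, and it implies $\gamma\prod_{i\le m}R_i'\ge\gamma^3\delta$ for all $m$. On this event, induction gives

$$G_m\ge G_me^{-t|\eta\cap[m]|}\ge\big(1-O(n^{-2})\big)^m\,\gamma\prod_{i\le m}R_i'\ge\frac\gamma2\prod_{i\le m}R_i'\ge\frac{\gamma^3\delta}2.$$

So the final margin is positive, and the bound on $t|\eta|$ grows by at most $\ln2\le\ln(1/\gamma)$. The spare factor of two in $C_1$ absorbs this, and Lemma 7 holds.

*Step 5.* Try all of the at most $(n+1)^H$ candidates for $T_j$. For each one, use nested sampling to estimate the probability that the estimated $v_j(L)$ is at least $3c/16$. Accept the candidate if this estimate is at least $1-3\epsilon/2$. With polynomially many samples, with probability $1-o(1)$, every candidate satisfying (7) is accepted and every accepted candidate satisfies (4).

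The rest of the proof of Theorem 3 is unchanged. ∎

## Conclusion

For independent observations with priors bounded away from 0 and 1, we determined the asymptotic worst-case cost of deception by omission over increasing forecasts with small influences. It follows the same Gaussian law as the cost of lying, weighted majority is extremal, and the attack runs in polynomial time for fixed parameters. In this class, an unsuspecting principal with a uniform prior who verifies every reported fact only doubles the attacker's worst-case budget.

The main theorem is asymptotic. Our influence bound $\tau$ and the exponent in the running time both inherit the very large constants of Hatami's theorem. Finding practical bounds remains open, as does extending the result to dependent observations.
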